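\documentclass{llncs}
\usepackage{times,amsmath,amssymb}

\newcommand{\X}{\oplus}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\ptable}{\operatorname{ptable}}
\newcommand{\UP}{\textsf{UP}}
\newcommand{\kGe}{\mbox{$k$-Ge}}
\newcommand{\Zero}{(\emptyset\equiv 0)}
\newcommand{\Conf}{(\emptyset\equiv 1)}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\title{Simulating Gauss-Jordan Elimination with Unit Propagation:
       A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Unit propagation on a conjunction of parity (xor) constraints can miss
literals and conflicts that Gauss-Jordan elimination finds. Laitinen,
Junttila, and Niemel\"a showed that this gap can be closed by adding tables of
redundant xor-constraints on auxiliary variables. Their translation \kGe{}
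closes it for every conjunction when $k$ is the number of variables, at an
exponential cost in the worst case. If the primal graph has a tree
decomposition with $n$ bags of size at most $k$, then $O(n2^{2k})$ added
constraints suffice. This paper gives one short, self-contained proof of both
results, for the same translations. The proof is an induction on the length of
a linear combination, in which each step adds two constraints that have the
same first variable.
\end{abstract}

\section{Introduction}

Propositional satisfiability (SAT) solvers draw most of their inferences by
unit propagation. This is a weak tool for parity (xor) constraints, whose
clausal encodings can be hard even for full resolution~\cite{Urquhart}.
Solvers have therefore been equipped with Gaussian or Gauss-Jordan
elimination~\cite{Soos,HanJiang,LJNcomplete} and, recently, with reasoning on
disjunctions of parity equations~\cite{BeameSun}. An alternative is to leave
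the solver unchanged and to add redundant constraints to the instance, until
unit propagation finds every implied literal and every conflict.

Laitinen, Junttila, and Niemel\"a~\cite{LJN} proved that this can be done with
\emph{propagation tables}. A table gives a name to the parity of each subset
of a chosen set of variables and records how these parities add up. Their
simulation theorem has two forms. In the general form \cite[Thm.~4]{LJN}, the
tables are chosen by variable elimination and may be exponentially large. In
the treewidth form \cite[Thm.~7]{LJN}, they are the bags of a tree
decomposition. The general form is proved there through seven lemmas, with
separate arguments for implied literals and for conflicts. The treewidth form
needs in addition a theorem on cut variable sets and an induction over
subtrees. We know of no other proof of either form.

In this paper, we derive both forms from one observation. Suppose that a
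constraint is a sum of others, and consider the first variable that occurs in
this equation. The variable has to cancel, so two of the constraints contain
it. In both translations these two constraints lie in a common table, where
unit propagation can add them. This shortens the equation by one term, and
induction finishes the proof. The constraint to be derived may itself be one
of the two, and it may be a conflict as well as a literal. No decomposition
theorem or induction over trees is needed, and the only other ingredient is a
textbook fact of linear algebra, which we also prove. The argument further
allows assumptions and implied literals on the auxiliary variables. We do not
revisit the results of~\cite{LJN} on resolution and parity explanations.

The translations and the two theorems are due to~\cite{LJN}, whose proof of
the general form also follows a linear combination along the elimination
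order. Our ordering condition is the classical property of perfect elimination
orderings~\cite{RTL}. The principle that local inference is complete along
such an order is familiar from acyclic databases~\cite{BFMY}, directional
resolution~\cite{DechterRish}, and chordal elimination~\cite{CifuentesParrilo}.
Cancelling leading terms in pairs is the idea behind Buchberger's
criterion~\cite{CLO}. Our contribution is to arrange these ideas into a single
induction that covers both translations. None of the cited results is used in
the proofs.

Other encodings with complete propagation are known. Gwynne and
Kullmann~\cite{GK} add all linear combinations of the given constraints, which
is exponential in their number, and show that polynomial size cannot be
achieved in general. Ku\v{c}era and Savick\'y~\cite{KS} encode functions given
in decomposable negation normal form. These results concern different formulas
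from the ones studied here. All proofs are given in full in
Sect.~\ref{Sec:Proofs}, after the references.

\section{Preliminaries}

An \emph{xor-constraint} $(S\equiv p)$ consists of a finite set $S$ of Boolean
variables and a parity $p\in\{0,1\}$. It states that the variables of $S$ sum
to $p$ modulo two. We also write it as $x_1\X\dots\X x_r\equiv p$, where
repeated variables cancel. The \emph{sum} of two constraints is
\[
  (S\equiv p)+(T\equiv q)=(S\X T\equiv p\X q),
\]
where $S\X T$ is the symmetric difference. Constraints thus form a vector
space over the two-element field, and any solution of two constraints
satisfies their sum. The zero vector $\Zero$ is also the value of the empty
sum. A \emph{literal} is a constraint with one variable, and $\Conf$ is the
\emph{conflict}. Throughout, $\phi$ is a conjunction of xor-constraints and
$\vars(\phi)$ is the set of variables occurring in it.

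\paragraph{Unit propagation.}
The system \UP{} has one rule: from a literal $(x\equiv p)$ and a constraint
$D$ containing $x$, derive $D+(x\equiv p)$. In other words, it substitutes $p$
for $x$ in~$D$.

\paragraph{Simulation formulas.}
A conjunction $\psi$ of xor-constraints is a \emph{GE-simulation formula} for
$\phi$ if the following hold for every conjunction $A$ of literals and every
literal $l$ over $\vars(\phi)$:
\begin{itemize}
\item[G1:] The solutions of $\phi$ are the restrictions to $\vars(\phi)$ of
  the solutions of $\phi\land\psi$.
\item[G2:] If $\phi\land A$ is unsatisfiable, then \UP{} derives the conflict
  from $\phi\land\psi\land A$.
\item[G3:] If $\phi\land A$ is satisfiable and implies $l$, then \UP{} derives
  $l$ from $\phi\land\psi\land A$.
\end{itemize}
This is the notion of~\cite{LJN}, with the case of contradictory assumptions
made explicit as in \cite[Def.~1]{LJNclassify}.\footnote{The wording
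in~\cite{LJN} asks for G2 only when $A$ is empty, and for G3 whenever $\phi$
is satisfiable. If $A$ contradicts $\phi$, then every literal is vacuously
implied, and deriving the conflict has to count as success, since \UP{} has no
rule leading from it to arbitrary literals. For example, with
$\phi=(x\equiv1)\land(y\X z\equiv0)$ and $A=(x\equiv0)$, no value of $y$ is
derivable after the translation \kGe. Condition G2 covers this case.}

\section{Propagation Tables and Variable Elimination}

We first recall the subroutine $\ptable(Y,\Phi,k)$ of~\cite{LJN} in the case
$k\ge|Y|$, the only one that the two theorems use. Here
$Y\subseteq\vars(\phi)$, and the current formula $\Phi$ consists of $\phi$ and
everything added so far. The subroutine adds those of the following
constraints that are still missing:
\begin{itemize}
\item[T1:] $(a_S\X S\equiv0)$ for each nonempty $S\subseteq Y$, where
  $a_S\notin S$ is a variable called the \emph{alias} of $S$;
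\item[T2:] $(a_S\X a_T\X a_{S\X T}\equiv0)$ for all distinct nonempty
  $S,T\subseteq Y$;
\item[T3:] $(a_S\equiv p)$ for each constraint $(S\equiv p)$ of the current
  formula with $\emptyset\ne S\subseteq Y$.
\end{itemize}
If the current formula already has a constraint of the form T1 for $S$, its
variable serves as the alias, and otherwise $a_S$ is a fresh variable. Each
set keeps the same alias in all calls. An alias may be a variable of $\phi$,
and different sets may share one.

A \emph{table translation} of $\phi$ is the conjunction $\psi$ of the
constraints added by a sequence of such calls. We refer to the sets $Y$ of
these calls as its \emph{tables}. The translation is \emph{ordered} if there
are a linear order on $\vars(\phi)$ and a table $Y_x$ for each variable $x$
such that:
\begin{itemize}
\item[O:] If a nonempty set $S$ is a subset of a table or the variable set of
  a constraint of $\phi$, and $x$ is the first variable of $S$, then
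  $S\subseteq Y_x$.
\end{itemize}
This condition is all that the simulation requires:

\begin{theorem}\label{Thm:Ordered}
Every ordered table translation of $\phi$ is a GE-simulation formula
for~$\phi$.
\end{theorem}

The translation \kGe{} of~\cite{LJN} starts with $V=\vars(\phi)$ and
$\Phi=\phi$, and repeats the following steps until $V$ is empty:
\begin{enumerate}
\item Choose a variable $x\in V$.
\item Let $Y_x$ consist of the variables of $V$ that occur in some constraint
  of $\Phi$ containing~$x$.
\item Add $\ptable(Y_x,\Phi,k)$ to $\Phi$ and remove $x$ from $V$.
\end{enumerate}
It returns the added constraints. The variable in step~1 is chosen greedily
in~\cite{LJN}, but any choice will do. The order of the choices satisfies
condition~O, which gives the general form of the simulation theorem:

\begin{theorem}[{\cite[Thm.~4]{LJN}}]\label{Thm:GE}
If $k=|\vars(\phi)|$, then $\kGe(\phi)$ is a GE-simulation formula for $\phi$.
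\end{theorem}

\begin{example}
We trace the proof on the running example of~\cite{LJN}, which consists of
\begin{gather*}
D_1=(x_1\X x_6\X x_7\equiv1),\qquad D_2=(x_2\X x_3\X x_7\equiv1),\\
D_3=(x_2\X x_5\X x_8\equiv0),\qquad D_4=(x_3\X x_4\X x_5\equiv1),\\
D_5=(x_4\X x_6\X x_8\equiv0),
\end{gather*}
with an order that begins $x_1,x_7,x_4,x_5$. Say that $(S\equiv p)$ is known
when \UP{} derives $(a_S\equiv p)$. Each $D_i$ is known by T3, and our goal is
$E=(x_1\equiv1)=D_1+\dots+D_5$.

The variable $x_1$ occurs in $E$ and $D_1$, so we pass to the goal
$E'=E+D_1=(x_6\X x_7\equiv0)$. Next, $x_7$ occurs in $E'$ and $D_2$, and the
goal becomes $E''=E'+D_2=(x_2\X x_3\X x_6\equiv1)$. The table of $x_4$ makes
$D_4+D_5$ known, and the table of $x_5$ then makes $D_3+(D_4+D_5)=E''$ known.
Going back, the table of $x_7$ yields $E'=E''+D_2$, and the table of $x_1$
yields $E=E'+D_1$.
\end{example}

A solver may also branch on the auxiliary variables. The same proof shows that
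propagation stays complete when it does, a property known for clausal formulas
as propagation completeness~\cite{BMS}:

\begin{corollary}\label{Cor:PC}
If $\psi$ is an ordered table translation of $\phi$, then G2 and G3 also hold
for $A$ and $l$ over $\vars(\phi\land\psi)$, with $\phi\land\psi\land A$ in
place of $\phi\land A$.
\end{corollary}

\section{Tables from Tree Decompositions}

The \emph{primal graph} of $\phi$ has vertex set $\vars(\phi)$, and two
variables are adjacent when some constraint contains both. A \emph{tree
decomposition} of this graph is a tree whose nodes carry subsets of
$\vars(\phi)$, called \emph{bags}. Any two adjacent variables must share a
bag, and the bags containing any given variable must form a nonempty subtree.

When the bags are used as tables, condition O is met by rooting the tree and
ordering the variables from the leaves upwards. This gives the treewidth form
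of the simulation theorem:

\begin{theorem}[{\cite[Thm.~7]{LJN}}]\label{Thm:TW}
Let $X_1,\dots,X_n$ be the bags of a tree decomposition of the primal graph of
$\phi$, and let $k=\max_i|X_i|$. Put $\phi_0=\phi$ and
$\phi_i=\phi_{i-1}\land\ptable(X_i,\phi_{i-1},|X_i|)$ for $1\le i\le n$. Then
$\phi_n\setminus\phi$ is a GE-simulation formula for $\phi$ with $O(n2^{2k})$
xor-constraints.
\end{theorem}

\section{Conclusions}

We have shown that propagation tables let unit propagation simulate
Gauss-Jordan elimination whenever they satisfy one ordering condition. The
condition holds for \kGe{} when $k$ is the number of variables, and for the
bags of any tree decomposition of the primal graph. Both forms of the
simulation theorem of~\cite{LJN} thus follow from the same induction, which
handles implied literals and conflicts together.

\section{Proofs}\label{Sec:Proofs}

\subsection{A Basic Property of Sums}

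The following fact is standard linear algebra, and it is also the starting
point in~\cite{LJN}.

\begin{lemma}\label{Lem:Linear}
Let $\Phi$ be a conjunction of xor-constraints and $E$ an xor-constraint. If
neither $E$ nor $\Conf$ is a sum of constraints of $\Phi$, then some solution
of $\Phi$ violates~$E$.
\end{lemma}
\begin{proof}
Modulo the span of $\Phi$, the vectors $E$ and $\Conf$ are nonzero, so they
are equal or linearly independent. Hence some linear form $f$ vanishes on
$\Phi$ and is $1$ on both of them. Give each variable $x$ the value
$\sigma(x)=f(x\equiv0)$. Then
$f(S\equiv p)=p\X\bigoplus_{x\in S}\sigma(x)$, so $\sigma$ satisfies exactly
the constraints on which $f$ vanishes.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Ordered}}

Let $\psi$ be an ordered table translation of $\phi$. For the next two lemmas,
fix a conjunction $A$ of literals such that \UP{} does not derive the conflict
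from $\phi\land\psi\land A$. The derivable literals then define a partial
assignment $\tau$, which has the following property:
\begin{itemize}
\item[U:] Let $v_1\X\dots\X v_r\equiv p$ be a constraint of $\phi\land\psi$,
  possibly written with repetitions. If $\tau$ assigns $v_1,\dots,v_{r-1}$,
  then it assigns $v_r$ and satisfies the constraint.
\end{itemize}
Indeed, if $v_r$ is not among the earlier variables, substituting their values
leaves a literal on $v_r$. Substituting all values in a violated constraint
would give the conflict.

Call a constraint \emph{local} if its variable set is empty or contained in a
table. By O, the constraints of $\phi$ are local, and hence so are all
literals over $\vars(\phi)$. A local constraint $(S\equiv p)$ is \emph{known}
if it is $\Zero$, or if $S\ne\emptyset$ and $\tau(a_S)=p$. Note that the
conflict is local but not known.

\begin{lemma}\label{Lem:Table}
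\textup{(a)} Every constraint of $\phi$ is known. A literal over $\vars(\phi)$
is known if and only if it is derivable.
\textup{(b)} If the variables of two known constraints lie in a common table,
then their sum is known.
\end{lemma}
\begin{proof}
(a) The first claim follows from T3, since $\phi$ does not contain the
conflict. For the second, apply U to the T1 constraint
$(a_{\{x\}}\X x\equiv0)$.

(b) Let the constraints be $(S\equiv p)$ and $(T\equiv q)$. If $S$ or $T$ is
empty, that constraint is $\Zero$ and there is nothing to prove. If
$S=T\ne\emptyset$, then $p=\tau(a_S)=q$ and the sum is $\Zero$. Otherwise, U
applied to T2 gives $\tau(a_{S\X T})=p\X q$.\qed
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{Lem:Merge}
A local constraint that is a sum of known constraints is known.
\end{lemma}
\begin{proof}
Let $E=D_1+\dots+D_m$, where $E$ is local and the $D_i$ are known. We use
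induction on $m$. If no variable occurs in $E,D_1,\dots,D_m$, as is the case
for $m=0$, then every $D_i$ is $\Zero$ and so is $E$.

Otherwise, let $x$ be the first variable that occurs in any of these $m+1$
constraints. They sum to $\Zero$, so at least two of them contain $x$. By O,
the variables of these two lie in the table $Y_x$, and so do the variables of
their sum.
\begin{itemize}
\item If the two are $D_i$ and $D_j$, then $D_i+D_j$ is known by
  Lemma~\ref{Lem:Table}(b). Thus $E$ is a sum of $m-1$ known constraints, and
  it is known by induction.
\item If the two are $E$ and $D_i$, then $E+D_i$ is local and is the sum of
  the other $m-1$ known constraints. It is known by induction, and then
  $E=(E+D_i)+D_i$ is known by Lemma~\ref{Lem:Table}(b).\qed
\end{itemize}
\end{proof}

\begin{restated}{Theorem~\ref{Thm:Ordered}}
Every ordered table translation of $\phi$ is a GE-simulation formula
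for~$\phi$.
\end{restated}
\begin{proof}
An added T1 constraint defines a fresh variable. A T2 constraint is the sum of
three T1 constraints, and a T3 constraint is the sum of a T1 constraint and a
constraint already present. So every solution of $\phi$ extends to a solution
of $\phi\land\psi$, which gives G1.

Let $A$ be a conjunction of literals over $\vars(\phi)$. If \UP{} derives the
conflict from $\phi\land\psi\land A$, then $\phi\land A$ is unsatisfiable by
G1, and both G2 and G3 hold. Otherwise, all constraints of $\phi\land A$ are
known by Lemma~\ref{Lem:Table}(a). Let $E$ be the conflict, or a literal over
$\vars(\phi)$ that is not derivable. Both $E$ and $\Conf$ are local and not
known. By Lemma~\ref{Lem:Merge}, neither is a sum of constraints of
$\phi\land A$, so by Lemma~\ref{Lem:Linear} some solution of $\phi\land A$
violates $E$. Hence $\phi\land A$ is satisfiable and implies only derivable
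literals, which gives G2 and G3.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:GE}}

\begin{restated}{Theorem~\ref{Thm:GE}}
If $k=|\vars(\phi)|$, then $\kGe(\phi)$ is a GE-simulation formula for $\phi$.
\end{restated}
\begin{proof}
Since $k\ge|Y_x|$ for all $x$, this is a table translation. By
Theorem~\ref{Thm:Ordered}, it suffices to verify O for the order in which the
variables are chosen. Let $S$ and $x$ be as in O. When $x$ is chosen, all of
$S$ is still in $V$. Thus $S\subseteq Y_x$ follows if some constraint present
at that time contains all of $S$. This settles the case where $S$ is the
variable set of a constraint of $\phi$. Otherwise $S\subseteq Y_y$ for some
$y$, and $y$ is chosen no later than $x$ because $x\in Y_y$. If $y=x$, we are
done. If $y$ is chosen earlier, then the T1 constraint of $S$ is already
present, and it contains all of $S$.\qed
\end{proof}

\subsection{Proof of Corollary~\ref{Cor:PC}}

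\begin{proof}
For a literal $l=(v\equiv p)$, let $l^*=l$ if $v\in\vars(\phi)$, and let
$l^*=(S\equiv p)$ if $v$ is the fresh alias created for $S$. Then $l^*$ is
local, and it is equivalent to $l$ under $\phi\land\psi$. Suppose that \UP{}
does not derive the conflict from $\phi\land\psi\land A$. Then $l^*$ is known
exactly when $l$ is derivable, so all constraints of $\phi\land A^*$ are
known, where $A^*=\bigwedge_{l\in A}l^*$. By Lemmas~\ref{Lem:Merge}
and~\ref{Lem:Linear}, $\phi\land A^*$ has a solution, and for each underivable
$l$ it has a solution that violates $l^*$. By G1, these extend to solutions of
$\phi\land\psi\land A$, the latter violating~$l$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:TW}}

\begin{restated}{Theorem~\ref{Thm:TW}}
Let $X_1,\dots,X_n$ be the bags of a tree decomposition of the primal graph of
$\phi$, and let $k=\max_i|X_i|$. Put $\phi_0=\phi$ and
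$\phi_i=\phi_{i-1}\land\ptable(X_i,\phi_{i-1},|X_i|)$ for $1\le i\le n$. Then
$\phi_n\setminus\phi$ is a GE-simulation formula for $\phi$ with $O(n2^{2k})$
xor-constraints.
\end{restated}
\begin{proof}
Each of the $n$ calls adds at most $2^k$, $2^{2k}$, and $2^{k+1}$ constraints
of the forms T1, T2, and T3, respectively. By Theorem~\ref{Thm:Ordered}, it
remains to verify O.

Root the tree, let $Y_x$ be the topmost bag containing $x$, and order the
variables by nonincreasing depth of $Y_x$. Let $S$ and $x$ be as in O, and let
$y\in S$. Then $x$ and $y$ share a bag $B$, because $S$ is a subset of a bag
or a clique of the primal graph. Both $Y_x$ and $Y_y$ are on the path from $B$
to the root, and $Y_x$ is at least as deep as $Y_y$. So $Y_x$ is on the path
from $B$ to $Y_y$, all of whose bags contain $y$. Hence $S\subseteq Y_x$.\qed
\end{proof}

\end{document}
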